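\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sig}{\mathrm{sig}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Learning Kernel-Based Halfspaces via a Truncated Sine Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shalev-Shwartz, Shamir and Sridharan that halfspaces with an $L$-Lipschitz sigmoid transfer function can be learned agnostically, under every distribution, by kernel regression with the absolute loss. The difficult step is to approximate the sigmoid by a function of small kernel norm. We do this by writing the sigmoid as an integral of sines and discarding the high frequencies. The error and the norm are then each bounded by one elementary integral. The argument recovers the theorem with its original constants, and it lowers the required bound on the squared norm from $2L^4+e^3(2L/\epsilon)^{7L}$ to $(2/\epsilon)^{4L}$.
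\end{abstract}

\section{Introduction}

Minimizing the zero-one error of a halfspace is a non-convex problem, and it stays non-convex when the threshold is smoothed into a sigmoid. Shalev-Shwartz, Shamir and Sridharan \cite{SSS10,SSS11} showed that a convex program can nevertheless compete with the best smoothed halfspace, at a cost that is independent of the dimension. The purpose of this paper is to prove their theorem more simply.

We work in their setting. Let $\X$ be the unit ball of a real separable Hilbert space $\U$, and let $\D$ be a distribution over $\X\times\{0,1\}$.\footnote{Separability is used only to make the suprema below measurable. It holds for the closed span of any compact domain.} The learner receives an i.i.d.\ sample $S=((\x_1,y_1),\ldots,(\x_m,y_m))$ from $\D$. The true and empirical errors of a predictor $h:\X\to\reals$ are
\[
\err_\D(h)=\E_{(\x,y)\sim\D}|h(\x)-y|,
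\qquad
\err_S(h)=\frac1m\sum_{i=1}^m|h(\x_i)-y_i| .
\]
Clipping $h$ to $[0,1]$ cannot increase its error. After clipping, $\err_\D(h)$ is the zero-one error of the classifier that outputs $1$ with probability $h(\x)$. An \emph{ERM predictor} for a class is any minimizer of $\err_S$ in that class. The benchmark is the class
\[
H_\sig=\{\x\mapsto\phi_\sig(\inner{\w,\x}) : \w\in\X\},
\qquad\text{where}\qquad
\phi_\sig(a)=\frac1{1+e^{-4La}} .
\]

The algorithm of \cite{SSS10} performs ERM over a ball in a certain kernel space. Its analysis comes down to approximating $\phi_\sig$ on $[-1,1]$ by a power series with small coefficients. The Taylor series of $\phi_\sig$ does not serve, because its radius of convergence is only $\pi/(4L)$. The proof in \cite[Appendix~B]{SSS10} therefore expands $\phi_\sig$ in Chebyshev polynomials and estimates the coefficients by a sum over complex poles. It then truncates the expansion, bounds the coefficients of each Chebyshev polynomial, and converts the result to the monomial basis.

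Our contribution is to replace all of these steps by the explicit approximation
\[
\phi_\sig(a)\;\approx\;\frac12+\int_0^T\frac{\sin(4Lat)}{\sinh(\pi t)}\,dt ,
\]
which is exact for $T=\infty$. Its error is the tail of an exponentially decaying integral. Its Taylor coefficients can be summed all at once, since taking their absolute values just turns $\sin$ into $\sinh$. There is no degree to choose and no change of basis, and no theorem of approximation theory is needed.

Section~\ref{sec:main} states the theorem and gives the whole proof. Section~\ref{sec:related} compares the proof with earlier arguments and credits its ingredients, and Section~\ref{sec:discussion} closes with some remarks.

\section{Main Results}\label{sec:main}

We use the kernel and the hypothesis class of \cite{SSS10}. Let $\V=\bigoplus_{j\ge0}\U^{\otimes j}$ be the Hilbert direct sum of the tensor powers of $\U$, where $\U^{\otimes0}=\reals$, and let $\psi(\x)=(2^{-j/2}\x^{\otimes j})_{j\ge0}$. Since $\inner{\x^{\otimes j},(\x')^{\otimes j}}=\inner{\x,\x'}^j$, summing a geometric series gives
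\[
\inner{\psi(\x),\psi(\x')}=K(\x,\x'):=\frac1{1-\frac12\inner{\x,\x'}} .
\]
In particular, $\|\psi(\x)\|^2\le2$ on $\X$. For $B>0$, define\footnote{The class depends only on $K$. Indeed, $\bv$ may be projected onto the closed span of $\psi(\X)$, and for any other feature map $\psi'$ of $K$, the assignment $\psi(\x)\mapsto\psi'(\x)$ extends to an isometry of the closed spans.}
\[
H_B=\{\x\mapsto\inner{\bv,\psi(\x)} : \bv\in\V,\ \|\bv\|^2\le B\}.
\]

\begin{theorem}\label{thm:main}
Suppose that $L>0$, that $\epsilon,\delta\in(0,1)$, and that
\[
B\ge\Big(\frac2\epsilon\Big)^{4L},
\qquad
m\ge\frac{8B}{\epsilon^2}\Big(2+3\sqrt{\ln(1/\delta)}\Big)^2 .
\]
For every $\D$, with probability at least $1-\delta$, all ERM predictors $\hat h$ for $H_B$ satisfy
\[
\err_\D(\hat h)\le\inf_{h\in H_\sig}\err_\D(h)+\epsilon .
\]
\end{theorem}

The main theorem of \cite{SSS10} (Theorem~2 there) has the same conclusion, under the assumptions
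\[
L\ge3,\qquad B=2L^4+e^3\Big(\frac{2L}\epsilon\Big)^{7L},\qquad
m\ge\frac{8B}{\epsilon^2}\Big(2+9\sqrt{\ln(8/\delta)}\Big)^2 .
\]
These assumptions imply ours, so that theorem is a special case of Theorem~\ref{thm:main}.

Like \cite{SSS10}, we first show that ERM learns $H_B$, and then that $H_B$ approximates $H_\sig$. The first part is the standard Rademacher argument \cite{BM02}, which we include so that the constants can be checked. It uses two textbook inequalities.
\begin{itemize}
\item \emph{Symmetrization and contraction} \cite[Lemmas~26.2 and~26.9]{SB14}. Let $H$ be a uniformly bounded class, and let $\sigma_1,\ldots,\sigma_m$ be independent uniform signs. Since the absolute loss is $1$-Lipschitz,
\[
\E\sup_{h\in H}\big(\err_\D(h)-\err_S(h)\big)\le\frac2m\,\E\sup_{h\in H}\sum_{i=1}^m\sigma_ih(\x_i).
\]
\item \emph{Bounded differences} \cite{McD89}. If replacing any one example changes $Z=Z(S)$ by at most $b$, then $Z\le\E Z+b\sqrt{m\ln(1/\delta)/2}$ with probability at least $1-\delta$.
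\end{itemize}

\begin{theorem}\label{thm:erm}
For $B>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all ERM predictors $\hat h$ for $H_B$ satisfy
\[
\err_\D(\hat h)\le\inf_{h\in H_B}\err_\D(h)+\sqrt{\frac{2B}m}\Big(2+3\sqrt{\ln(1/\delta)}\Big).
\]
\end{theorem}

\begin{proof}
Put $R=\sqrt{2B}$, so that $|h|\le R$ for all $h\in H_B$. Fix $h^\star\in H_B$ and let
\[
Z=\sup_{h\in H_B}\big(\err_\D(h)-\err_S(h)+\err_S(h^\star)-\err_\D(h^\star)\big).
\]
Every ERM predictor has $\err_\D(\hat h)-\err_\D(h^\star)\le Z$. The terms involving $h^\star$ cancel in expectation, so
\[
\E Z\le\frac{2\sqrt B}m\,\E\Big\|\sum_i\sigma_i\psi(\x_i)\Big\|
\le\frac{2\sqrt B}m\Big(\sum_i\E\|\psi(\x_i)\|^2\Big)^{1/2}\le\frac{2R}{\sqrt m}.
\]
An example $(\x,y)$ enters the supremum through the term $(|h^\star(\x)-y|-|h(\x)-y|)/m$, which lies in $[-2R/m,2R/m]$. Taking $b=4R/m$, we get $Z\le R\,(2+\sqrt{8\ln(1/\delta)})/\sqrt m$ with probability at least $1-\delta$. As $\sqrt8<3$, the claim follows by choosing $h^\star$ with error close enough to the infimum.
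\end{proof}

For the second part, we need to know which transfer functions $H_B$ can represent. The following is Lemma~1 of \cite{SSS10}, in a form that suffices here.

\begin{lemma}\label{lem:series}
Let $p(a)=\sum_{j\ge0}\beta_ja^j$ satisfy $\sum_j|\beta_j|2^{j/2}\le\sqrt B$. For each $\w\in\X$, the predictor $\x\mapsto p(\inner{\w,\x})$ lies in $H_B$.
\end{lemma}

\begin{proof}
The vector $\bv=(2^{j/2}\beta_j\w^{\otimes j})_{j\ge0}$ has norm at most $\sum_j|\beta_j|2^{j/2}$, and $\inner{\bv,\psi(\x)}=\sum_j\beta_j\inner{\w,\x}^j$.
\end{proof}

We come to the main step, which replaces Lemma~2 and Appendix~B of \cite{SSS10}. It starts from the classical formula
\begin{equation}\label{eq:sine}
\frac1{1+e^{-u}}=\frac12+\int_0^\infty\frac{\sin(ut)}{\sinh(\pi t)}\,dt
\qquad(u\in\reals).
\end{equation}
To check it, expand $1/\sinh(\pi t)$ as a geometric series. With $k$ running over $1,3,5,\ldots$,
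\[
\int_0^\infty\frac{\sin(ut)}{\sinh(\pi t)}\,dt
=\sum_k2\int_0^\infty e^{-k\pi t}\sin(ut)\,dt
=\sum_k\frac{2u}{u^2+k^2\pi^2}
=\frac12\tanh\frac u2=\frac1{1+e^{-u}}-\frac12 .
\]
The third equality is Euler's partial fraction expansion of $\tanh$. The sum and the integral can be exchanged because $\int_0^\infty e^{-k\pi t}|\sin(ut)|\,dt\le|u|/(k\pi)^2$.

\begin{lemma}\label{lem:sig}
For $L>0$ and $\epsilon\in(0,1)$, there is an everywhere convergent real power series $p(a)=\sum_{j\ge0}\beta_ja^j$ with
\[
\sup_{a\in\reals}|p(a)-\phi_\sig(a)|\le\frac\epsilon2
\qquad\text{and}\qquad
\sum_{j\ge0}|\beta_j|2^{j/2}\le\Big(\frac2\epsilon\Big)^{2L}.
\]
\end{lemma}

\begin{proof}
Define $T$ by $e^{\pi T}=2/\epsilon$, and let
\[
p(a)=\frac12+\int_0^T\frac{\sin(4Lat)}{\sinh(\pi t)}\,dt .
\]

\emph{The error.} For $t\ge T$ we have $e^{-2\pi t}\le\frac14$, so $1/\sinh(\pi t)=2e^{-\pi t}/(1-e^{-2\pi t})\le\frac83e^{-\pi t}\le\pi e^{-\pi t}$. By \eqref{eq:sine} with $u=4La$,
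\[
|p(a)-\phi_\sig(a)|\le\int_T^\infty\pi e^{-\pi t}\,dt=\frac\epsilon2 .
\]

\emph{The coefficients.} Expand the sine in its Taylor series and integrate term by term. This is valid for every $a$, because the absolute values of the terms add up to $\sinh(4L|a|t)/\sinh(\pi t)$, which is bounded on $(0,T]$. Apart from $\beta_0=\frac12$, only odd $j$ occur, and for these
\[
|\beta_j|=\int_0^T\frac{(4Lt)^j}{j!\,\sinh(\pi t)}\,dt .
\]
Put $c=4\sqrt2\,L$, and note that $c\le2\pi L$. Using $\sinh(ct)\le ct\,e^{ct}$ and $\sinh(\pi t)\ge t$, we obtain
\[
\sum_j|\beta_j|2^{j/2}
=\frac12+\int_0^T\frac{\sinh(ct)}{\sinh(\pi t)}\,dt
\le\frac12+\int_0^Tce^{ct}\,dt
\le e^{cT}\le\Big(\frac2\epsilon\Big)^{2L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\sqrt B\ge(2/\epsilon)^{2L}$, Lemmas~\ref{lem:series} and~\ref{lem:sig} place every predictor in $H_\sig$ within uniform distance $\epsilon/2$ of a predictor in $H_B$. Hence
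\[
\inf_{h\in H_B}\err_\D(h)\le\inf_{h\in H_\sig}\err_\D(h)+\frac\epsilon2 .
\]
By the assumption on $m$, the last term in Theorem~\ref{thm:erm} is at most $\epsilon/2$. Adding the two bounds completes the proof.
\end{proof}

\section{Related work}\label{sec:related}

The algorithm, the kernel, Lemma~\ref{lem:series} and the division of the proof into estimation and approximation are all due to \cite{SSS10}. What we add is the proof of Lemma~\ref{lem:sig}. Two lines of work are close to it.

\subsection{Polynomial approximation}

The earlier proofs that we know of pass through a polynomial of low degree. Livni, Shalev-Shwartz and Shamir \cite{LSS14} follow the Chebyshev method of \cite{SSS10} to approximate sigmoidal networks. Goel, Kanade, Klivans and Thaler \cite{GKKT16} give a more modular argument for ReLUs and sigmoids. They take a low-degree approximation from the literature and then bound its coefficients using a result of Sherstov. Goel and Klivans \cite{GK17} use such low-weight polynomials as well. For combinations of halfspaces with margin $\rho$, their sample bound depends on the accuracy as $(1/\epsilon)^{O(1/\rho)}$, so the form of our bound on $B$ has precedents.

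One could also shorten the residue calculation of \cite{SSS10} by quoting Bernstein's theorem on functions analytic in an ellipse \cite[Chapter~8]{Tre13}. That route still needs two separate ingredients: a theorem that bounds the degree, and an estimate that converts the degree into a bound on monomial coefficients. The proof of Lemma~\ref{lem:sig} needs neither. It is closer in spirit to \cite[Appendix~C]{SSS10}, where the Taylor coefficients of the erf transfer function are summed directly. That calculation concerns a different benchmark class and gives $B=\exp(O(L^2))$.

\subsection{Fourier methods}

Bounding the complexity of a function by writing it as a mixture of sinusoids is familiar from the work of Barron \cite{Bar93}. Frequency cutoffs are likewise a standard way to approximate in the spaces of translation-invariant kernels; see Smale and Zhou \cite{SZ03}. Zhang, Liang and Wainwright \cite[Appendix~A]{ZLW16} observe that the functions $\x\mapsto\sin\inner{\w,\x}$ belong to the space of the kernel $K$.

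The closest use of formula \eqref{eq:sine} that we know of is by Koehler and Wu \cite[Section~10]{KW25}. They use the Fourier transform of the sigmoid to obtain polynomial approximations, and hence agnostic learners for sigmoid networks, under assumptions on the input distribution. Here the approximation is uniform, and the truncated integral is itself the comparison predictor. We are not aware of an earlier proof of the theorem of \cite{SSS10} along these lines.

\section{Discussion}\label{sec:discussion}

The proof shows where the two factors in $\ln B=4L\ln(2/\epsilon)$ come from. The weight of frequency $t$ in \eqref{eq:sine} decays like $e^{-\pi t}$, so frequencies up to order $\ln(2/\epsilon)$ are enough. Representing frequency $t$ in the kernel space costs norm at most $e^{O(Lt)}$. The additional $L\ln L$ in the exponent of \cite{SSS10} is therefore unnecessary. Since their algorithm solves a convex program in $m$ variables, the same saving applies to its running time.

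The constant $\frac12$ in the kernel plays no special role. For the kernel $1/(1-\nu\inner{\x,\x'})$ with $0<\nu<1$, the weights $2^{j/2}$ become $\nu^{-j/2}$. The same function $p$, now with $c=4L/\sqrt\nu$, gives predictors of norm at most $(2/\epsilon)^{4L/(\pi\sqrt\nu)}$. We do not claim that these exponents are optimal. The cryptographic hardness theorem of \cite{SSS10} is a separate result, which we have not revisited.

\end{document}
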